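# Satisfiability and Containment of SHACL with Order: Standard versus Generalised RDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL can require the values of one property to be smaller than those of another. The satisfiability of such order constraints has been studied over generalised RDF, where literals may be subjects, although standard RDF forbids this. We show that decidability depends on this choice. We consider the fragment ZADEOC of Pareti, Konstantinidis and Mogavero, which omits only sequence and transitive paths from their logic. Datatypes and filters, including standard regular expressions, have their intended meaning, under the assumption that each ordered value is denoted by one literal. On standard graphs, satisfiability under brave-total semantics and containment of non-recursive documents are Ackermann-complete, over both finite and arbitrary graphs. On generalised graphs, satisfiability is $\Sigma^0_1$-complete in the finite and $\Sigma^1_1$-complete in general, even without recursion and cardinality constraints. The Ackermann upper bound rests on a result about countable linear orders: it is decidable whether a monadic second-order sentence has a model in which given sets can be matched bijectively, each point to a later one.

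## 1. Introduction

The *Shapes Constraint Language* (SHACL) [10] is the W3C language for stating what a well-formed RDF graph [4] looks like. A typical document might say that each booking has one start and one end, that the start is less than the end, and that no two bookings start together. *Satisfiability* asks whether any graph meets such requirements. *Containment* asks whether every graph accepted by one document is accepted by another.

Pareti, Konstantinidis and Mogavero [16] study these problems through a logic called SCL, whose fragments are named after the features they allow. The fragment ZADEC, which has cardinality constraints but no sequence or transitive paths, is decidable. Order constraints (O) are harder to handle. They occur in none of the decidable fragments of [16], and they are left out of its axiomatisation of *filters*, that is, tests on datatypes, ranges and patterns.

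That analysis uses *generalised* RDF, in which any term can be a subject. This looks harmless, and without order it is. The authors do remark that their undecidability proofs with order need generalised graphs. In this article we ask what order constraints cost on the data for which they were designed: *graphs in which literals have no outgoing edges, and in which the values compared are actual integers, decimals and strings.*

Both conditions matter. A literal without outgoing edges can still be constrained through inverse paths, so it is more than a passive attribute. Datatypes matter because they fix the order type. An endless chain of consecutive bookings fits between 0 and 1 over the decimals, but not over the integers. Among strings, the patterns `a*`, `a*b`, `b*a*` and `(aa|bb)*ab` select orders of type $\omega$, reversed $\omega$, $\omega^2$ and $\mathbb Q$, respectively.

Table 1 gives the answer.

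| | Standard RDF | Generalised RDF |
|---|---|---|
| Finite graphs | Ackermann-complete | $\Sigma^0_1$-complete |
| Arbitrary graphs | Ackermann-complete | $\Sigma^1_1$-complete |

*Table 1. Satisfiability of ZADEOC under brave-total semantics, with terms and filters as in Section 2.1.*

Since [16], Oudshoorn [14] has refined the decidability map using description logics, and Oudshoorn, Ortiz and Šimkus [15] have shown that containment of recursive documents under brave-total semantics is undecidable even without order. To the best of our knowledge, none of this work treats order together with cardinalities and interpreted filters. Description logics with concrete domains do compare values, also in the presence of keys or counting [1, 6, 13]. There, however, a value cannot itself require incoming edges.

The technically closest results are those of Bojańczyk et al. [2], on two-variable logic over finite and $\omega$-indexed data words, and of Charatonik and Witkowski [3], on finite satisfiability of two-variable logic with counting and a linear order. Both connect satisfiability with Petri net reachability, and we borrow their view of a token as a matched pair of positions. Their theorems do not apply here, since order constraints use three variables and our positions range over much more general countable orders. Toruńczyk and Zeume [23] handle general countable orders, but for two variables without counting.

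The article proceeds as follows.

- In Theorem 1, we show that monadic second-order logic with matching requirements is decidable over countable linear orders, by a primitive recursive reduction to Petri net reachability. (Section 3)
- In Theorem 2, we axiomatise regular filters together with the order, using monadic second-order logic. (Section 4)
- In Theorem 3, we reduce ZADEOC over standard graphs to the problem of Theorem 1. (Section 5)
- In Theorems 4 and 5, we establish Table 1 and the corresponding results for containment of non-recursive documents. The finite generalised case confirms a conjecture of [16]. (Section 6)

## 2. Preliminaries

### 2.1. Terms, Filters and Graphs

RDF terms are *literals* or *resources* (IRIs and blank nodes). We code a term as a triple $(i,n,v)$, where $i$ is one of finitely many *sorts*, $n\in\mathbb Z$, and $v$ is a string over a finite ordered alphabet. Writing $n$ in decimal makes each code a string. We assume that the set $\mathbb D$ of all codes is regular.

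Let $\prec$ order $\mathbb D$ by sort, then numerically by $n$, and then by the dictionary order on $v$. All literal sorts come before all resource sorts. Some literal sorts are *ordered*. The comparison $s<t$ (resp., $s\le t$) holds iff $s$ and $t$ have the same ordered sort and $s\prec t$ (resp., $s\preceq t$). Thus, as in [16], $<$ is a disjoint union of total orders, and different spellings of one value are not distinguished.

The usual datatypes fit this scheme. A decimal is coded by its floor and its fractional digits, the integers being those with $v$ empty. A normalised date is coded by its year and its remaining fields. Strings and all other terms have $n=0$.

A *filter* is a regular subset of $\mathbb D$, given by any description that can be converted into an automaton in primitive recursive time. This covers node kinds, datatypes, language tags, lengths, and equality or comparison with a constant. It also covers standard regular expressions on canonical lexical forms, since these forms are related to the codes by finite transducers. Our lower bounds use only constants, an infinite supply of resources, and the filter $\mathsf{Nat}$ of non-negative integers.

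A *generalised* graph is any set of triples. A graph is *standard* if no literal is the subject of a triple.

### 2.2. The Logic SCL

We work throughout with the translation of SHACL into SCL from [16]. Let $F$ be a filter, $\Sigma$ a shape relation, and $R$ a binary relation name, with inverse $R^-$. The ZADEOC formulae are:

$$
\begin{aligned}
\psi(x) ::={}& \top \mid \neg\psi \mid \psi\wedge\psi \mid F(x) \mid \Sigma(x) \mid \exists y.\,\pi(x,y)\wedge\psi(y)\\
\mid{}& \neg\exists y.\,\pi(x,y)\wedge R(x,y) &&[\mathrm D]\\
\mid{}& \forall y.\,\pi(x,y)\leftrightarrow R(x,y) &&[\mathrm E]\\
\mid{}& \forall y,z.\,\pi(x,y)\wedge R(x,z)\to y\bowtie z &&[\mathrm O]\\
\mid{}& \exists^{\ge n} y.\,\pi(x,y)\wedge\psi(y) &&[\mathrm C]\\
\pi(x,y) ::={}& R(x,y)\mid R^-(x,y)\\
\mid{}& x=y\vee\pi(x,y) &&[\mathrm Z]\\
\mid{}& \pi(x,y)\vee\pi(x,y) &&[\mathrm A]
\end{aligned}
$$

Here $\bowtie$ is one of $<,\le,>,\ge$. The feature O′ allows only $<$ and $\le$, as the W3C specification does. Every fragment contains the unmarked rules. We abbreviate the O formula by $\pi\bowtie R$, and use the description logic notation $\exists\pi.\psi$, $\exists\pi$, ${\le}1\,\pi$ and $\{c\}$.

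A *document* has one *constraint axiom* $\forall x.\,\Sigma(x)\leftrightarrow\psi(x)$ for each shape relation. It also has *target axioms*, which assert a shape relation of a constant, of the instances of a class, or of the subjects or objects of a relation. It is *non-recursive* if its constraint axioms have no cyclic dependency. A graph is *valid* under brave-total semantics if the shape relations can be interpreted, on its nodes and the targeted constants, so that all axioms hold.

A *global sentence* is a Boolean combination of sentences $\forall x.\,\psi(x)$, with $\psi$ in ZADEOC. Its models have any subset of $\mathbb D$ as domain, with filters and comparisons interpreted as above.

**Proposition 1.** *Satisfiability of ZADEOC documents, and non-containment of non-recursive ones, reduce to satisfiability of global sentences. The reduction is correct over standard and over generalised graphs, both finite and arbitrary.*

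*Proof.* This is essentially the reduction of [16]. Read a node target $\Sigma(c)$ as $\exists x.\,x=c\wedge\Sigma(x)$. All axioms are then global sentences. Isolated nodes do not affect formulae at other nodes, so untargeted isolated nodes can be deleted from a model. This settles satisfiability.

In a non-recursive document, the constraint axioms have exactly one solution over any domain. Let $M_1$ and $M_2$ be non-recursive, with disjoint shape names. Then $M_1\not\subseteq M_2$ iff some structure satisfies $M_1$ and the constraint axioms of $M_2$, contains the constants targeted by $M_2$, and violates a target axiom of $M_2$. ∎

### 2.3. Words and Counters

A *word* is a countable, possibly finite or empty, linear order labelled by a finite alphabet. A *factor* is a convex set of positions. A *cut* splits a word into a prefix and a suffix. Monadic second-order logic (MSO) can express that a set of positions is well-ordered, or finite.

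Fix a quantifier rank $r\ge1$. The *type* $\mathrm{tp}(w)$ of a word is its class under equivalence for MSO sentences of rank $r$. It determines which letters occur in $w$.

**Fact 1** (Rabin [17], Shelah [20]). *The types form a finite monoid $\mathbb T$. The type of a concatenation $w_0w_1w_2\cdots$ depends only on the sequence of types of the $w_i$, and likewise in the reverse direction. The monoid, the operation $s\mapsto s^\omega$ and its mirror image, the types of letters, and the types satisfying a given sentence of rank $r$ are computable in primitive recursive time.*

A *vector addition system with states* (VASS) is a finite automaton whose transitions add vectors of $\mathbb Z^d$ to a vector of counters that must stay in $\mathbb N^d$. The class Ackermann is closed under complement and primitive recursive reductions [19], and hardness refers to these reductions.

**Fact 2** ([5, 11, 12]). *VASS reachability is Ackermann-complete.*

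**Fact 3** (Rackoff [18], Habermehl [8]). *A VASS has an infinite run from $(q,\mathbf x)$ that visits a state $p$ infinitely often iff it has a run $(q,\mathbf x)\to^*(p,\mathbf y)\to^+(p,\mathbf y')$ with $\mathbf y\le\mathbf y'$. The length of the latter can be bounded by an elementary function of the size of the VASS, independently of $\mathbf x$.*

For fixed $q$ and $p$, these vectors $\mathbf x$ form an upward-closed set, of the kind studied by Valk and Jantzen [24]. Its minimal elements are computable in elementary time: enumerate the short paths, and take the least vector that enables each.

## 3. Monadic Logic with Matchings

Let $A$ and $B$ be disjoint sets of positions. A *matching* from $A$ to $B$ is a bijection $f\colon A\to B$ with $a<f(a)$ for all $a$. It need not be monotone. We regard it as a set of pairs, and say that $(a,b)$ *covers* $c$ if $a<c<b$.

**Definition 1.** A *matching problem* consists of an MSO sentence $\theta$ and finitely many *counters* $1,\dots,d$. Each counter has a set of *opening* letters and a disjoint set of *closing* letters. A position that opens or closes some counter is an *event*. Each letter that opens and closes nothing has a *demand* in $\mathbb N$ for every counter.

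A *solution* is a word satisfying $\theta$ with, for each counter, a matching from its opening to its closing positions. Every position must be covered by at least as many pairs of this matching as its letter demands.

A matching problem can guess sets of positions by enlarging its alphabet. We use this first to remove demands, and then to simplify the matchings.

### 3.1. Removing Demands

**Lemma 1.** *Every matching problem can be transformed, in elementary time, into one without demands that is solvable iff the original is.*

*Proof.* A *bundle* is a non-empty set of pairs in which all left ends precede all right ends. Its *hull* is the union of its intervals $[a,b]$. A *layer* is a union of bundles with pairwise disjoint hulls, each of size $1$, $2$ or $\aleph_0$.

We first show that every matching contains four disjoint layers whose intervals have the same union as its own. Fix a root in each connected component of the intersection graph of the intervals. Within a component, let $V_n$ be the intervals at distance $n$ from the root. Let $U_n$ be the union of those at distance at most $n$, which is convex.

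Put $V_0^+=V_0$. For $n\ge1$, let $V_n^+$ contain the intervals of $V_n$ whose right end is above all of $U_{n-1}$. Let $V_n^-$ contain the remaining ones whose left end is below all of $U_{n-1}$. Any other interval of $V_n$ lies inside $U_{n-1}$ and can be discarded.

Every interval of $V_n$ meets $U_{n-1}$, so each non-empty $V_n^\pm$ is a bundle. If it is finite, keep only the pair with the least left end and the pair with the greatest right end, which preserves the hull. Intervals in different components, or whose distances differ by at least two, are disjoint. Grouping the bundles by sign and by the parity of $n$ therefore gives the four layers.

Let $k$ be the largest demand. Apply this construction $k$ times, each time to the pairs not yet selected. A non-event covered at least $i\le k$ times by the matching is then covered at least $i$ times by the $4k$ layers.

It remains to describe layers in MSO. Given disjoint sets $A'$ and $B'$, split $A'\cup B'$ into maximal runs of $A'$-points and of $B'$-points. The two sets are the left and right ends of a layer iff the runs can be grouped into couples, each an $A'$-run immediately followed by a $B'$-run of the same size $1$, $2$ or $\aleph_0$. This is an MSO property, and any bijections between coupled runs then form a layer.

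Suppose that a non-event $c$ lies in the hull of a bundle. Then $c$ precedes all its right ends or follows all its left ends. The number of its pairs covering $c$ is thus the minimum of the number of left ends before $c$ and the number of right ends after $c$. This does not depend on the bijection, and can be compared with constants in MSO.

For each counter, the new problem guesses the ends of $4k$ disjoint layers, checks in MSO that they meet the demands, and asks for a matching on the remaining events. ∎

### 3.2. From Arbitrary to Thin Matchings

Call $(A,B)$ *free* if each point of $A$ has infinitely many points of $B$ after it, and each point of $B$ has infinitely many points of $A$ before it. This is an MSO property. It implies that a matching exists: enumerate $A\cup B$, and give each unmatched point an unused partner. A matching is free if its domain and range form a free pair.

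A matching is *thin* if each cut is crossed by finitely many of its pairs. A thin matching is *forward* if its ends are well-ordered, and *backward* if they are well-ordered in reverse.

**Lemma 2.** *Every matching is the disjoint union of a free, a forward and a backward matching.*

*Proof.* A union of free submatchings is free, so there is a largest one. Let $h$ be what remains after removing it. Then $h$ has no non-empty free submatching. Infinitely many pairs crossing one cut would form such a submatching, so $h$ is thin.

Let $L$ be the largest well-ordered initial segment of the ends of $h$. Let $R$ be the largest reverse well-ordered final segment of the other ends, and let $C$ consist of those left over. Suppose that $C$ is non-empty. It then has neither a least nor a greatest element.

Let $g$ consist of the pairs of $h$ with an end in $C$. A right end $b$ of $g$ has infinitely many points of $C$ before it. These belong to infinitely many pairs of $g$, whose left ends all precede $b$. The symmetric statement holds for left ends, so $g$ is free, a contradiction.

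Hence $C$ is empty. The pairs with left end in $L$ form a forward matching, since only finitely many of them end in $R$. The other pairs form a backward matching. ∎

Given a problem without demands, we now guess these three parts for every counter. We check the free part in MSO and use one counter for each of the other two. Any solution of the new problem yields a solution of the old one. Conversely, if the old problem is solvable, the new one has a *thin solution*, meaning one whose matchings are all forward or backward.

### 3.3. From Thin Matchings to VASS Reachability

In a thin solution, each cut carries a vector of natural numbers, as a configuration of a VASS does. The difficulty is that the run may pass through arbitrarily nested limits. We summarise each limit by a single transition, and show that a bounded nesting depth suffices.

For $\mathbf x,\mathbf y\in\mathbb N^d$, write $\mathbf x\xrightarrow{w}\mathbf y$ if every counter $j$ has a matching once $x_j$ opening positions are added before $w$ and $y_j$ closing positions after it. These relations compose under concatenation. They are also preserved by adding the same vector to both sides.

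A *rule* is a triple $(\mathbf x,s,\mathbf y)$ with $s\in\mathbb T$. It is *sound* if $\mathbf x\xrightarrow{w}\mathbf y$ for some $w$ of type $s$. Applying it turns $\mathbf x+\mathbf z$ into $\mathbf y+\mathbf z$, for any $\mathbf z\in\mathbb N^d$. We write $\mathbf x\Rightarrow^s_\Delta\mathbf y$ if a finite sequence of rules from $\Delta$, whose types multiply to $s$, turns $\mathbf x$ into $\mathbf y$. If all rules of $\Delta$ are sound, then so is any such $(\mathbf x,s,\mathbf y)$.

Let $J(s)$ be the set of counters that have an event in words of type $s$. The *basic rules* are:

- $(\mathbf 0,s,\mathbf 0)$, for each $s$ with $J(s)=\emptyset$;
- $(\mathbf x,\mathrm{tp}(a),\mathbf y)$, for each letter $a$, where $\mathbf x$ and $\mathbf y$ are the characteristic vectors of the counters that $a$ closes and opens, respectively.

An idempotent $e\in\mathbb T$ is *draining* if $J(e)\neq\emptyset$ and words of type $e$ contain a closing letter for every counter in $J(e)$. Let $\mathcal E$ be the set of draining idempotents.

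**Definition 2.** For $X\subseteq\mathcal E$, define $\Delta_X$ by induction on $|X|$. It contains the basic rules. It also contains $(\mathbf x,e^\omega,\mathbf 0)$ whenever $e\in X$, the vector $\mathbf x$ is zero outside $J(e)$, and there is an infinite sequence

$$\mathbf x\Rightarrow^{z}\mathbf x_1\Rightarrow^{e}\mathbf x_2\Rightarrow^{e}\cdots$$

over $\Delta_{X\setminus\{e\}}$, for some $z\in\mathbb T$ with $ze^\omega=e^\omega$.

**Lemma 3.** *All rules of $\Delta_X$ are sound. Moreover, a VASS simulating the relations $\Rightarrow^s_{\Delta_X}$ is computable in primitive recursive time.*

*Proof.* We use induction on $|X|$. Basic rules are clearly sound. For any other rule, the induction hypothesis gives $\mathbf x\xrightarrow{w_0}\mathbf x_1\xrightarrow{w_1}\cdots$, where $w=w_0w_1\cdots$ has type $ze^\omega=e^\omega$. Counters outside $J(e)$ have nothing to match.

Let $j\in J(e)$, and count the $x_j$ added positions among its opening positions. Glue the matchings of the $w_n$ together along their added positions. Each closing position of $w$ can then be traced back, in finitely many steps, to an earlier opening position, and this map is injective.

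In the other direction, every opening position has infinitely many closing positions after it, because $e$ is draining. By countability, there is an injection sending each opening position to a later closing one. The Schröder–Bernstein construction gives a bijection each of whose pairs comes from one of the two injections. This bijection is a matching, so $\mathbf x\xrightarrow{w}\mathbf 0$.

For fixed $X$ and $e$, the admissible vectors $\mathbf x$ are upward closed in $\mathbb N^{J(e)}$. Given their minimal elements, a VASS applies these rules by subtracting a minimal element and then decrementing counters of $J(e)$ at will. It keeps the product of the types in its state.

To compute the minimal elements, take the VASS for $\Delta_{X\setminus\{e\}}$ and allow it to reset its product by passing through a new state $p$. The first reset requires a product $z$ with $ze^\omega=e^\omega$, and each later one requires $e$. The sequences of Definition 2 correspond to the runs that visit $p$ infinitely often. Apply Fact 3, and keep the minimal vectors that are zero outside $J(e)$.

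The recursion has at most $|\mathbb T|$ levels, each of elementary cost in the output of the previous one. ∎

For the converse, fix a thin solution. For a factor $I$, let $\mathrm{in}(I)\in\mathbb N^d$ count the pairs that open before $I$ and close in $I$. Let $\mathrm{out}(I)$ count those that open in $I$ and close after it. Say that $\Delta$ *simulates* $I$ if $\mathrm{in}(I)\Rightarrow_\Delta^{\mathrm{tp}(I)}\mathrm{out}(I)$.

Simulations of consecutive subfactors of $I$ can be chained. Indeed, at each cut of $I$, count the crossing pairs that have an end in $I$. At the two ends of a subfactor $I'$, these counts exceed $\mathrm{in}(I')$ and $\mathrm{out}(I')$ by the same non-negative vector.

An *$e$-tail* is a factor of the form $V_0V_1V_2\cdots$, with every $V_n$ of type $e$.

**Lemma 4.** *Let $I$ be a factor of a thin solution whose events are well-ordered. Let $X\subseteq\mathcal E$ contain every $e\in\mathcal E$ for which $I$ contains an $e$-tail. Then $\Delta_X$ simulates $I$.*

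*Proof.* We use induction on the order type $\alpha$ of the events of $I$, for all $I$ and $X$ at once. If $\alpha=0$, one basic rule suffices. If $\alpha$ is a successor, split $I$ at its last event, and use the induction hypothesis and two basic rules.

Let $\alpha$ be a limit. Choose events $p_0<p_1<\cdots$ that are cofinal among the events of $I$. By Ramsey's theorem, we may assume that all factors $[p_m,p_n)$ with $m<n$ have the same type $e$, which is idempotent. Their union $T$ is an $e$-tail.

Only finitely many pairs cross the right end of $T$. After dropping finitely many $p_n$, we may thus assume that $\mathrm{out}(T)=\mathbf 0$. Every pair that opens in $T$ now closes in $T$. So $e$ is draining, and $e\in X$. Also, $\mathrm{in}(T)$ is zero outside $J(e)$.

The induction hypothesis applies to the part of $I$ before $T$, and the part after $T$ has no events. It therefore suffices to show that $(\mathrm{in}(T),e^\omega,\mathbf 0)\in\Delta_X$.

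Events are cofinal in any $e$-tail. Hence the right end of an $e$-tail inside $T$ is determined by an initial segment of the events of $I$. These segments are well-ordered, so we can choose an $e$-tail $V_0V_1\cdots$ inside $T$ whose right end is leftmost. Let $P$ be the part of $T$ before it.

None of the factors $PV_0,V_1,V_2,\dots$ contains an $e$-tail, and each has events of order type less than $\alpha$. By induction, $\Delta_{X\setminus\{e\}}$ simulates them all. Chaining these simulations within $T$ gives

$$\mathrm{in}(T)\Rightarrow^{z}\mathbf x_1\Rightarrow^{e}\mathbf x_2\Rightarrow^{e}\cdots,\qquad z=\mathrm{tp}(PV_0).$$

It remains to check that $ze^\omega=e^\omega$. Since $V_0$ has type $e$, we have $ze=z$. Since $PV_0$ is a prefix of some $[p_0,p_n)$, we have $e=zt$ for some $t$. Thus $e=zet$, and so $e=z^ket^k$ for every $k$. Choose $k\ge1$ with $z^k$ idempotent. Then

$$z^k=z^ke=z^kz^ket^k=z^ket^k=e.$$

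Consequently $e^\omega=z^\omega=zz^\omega=ze^\omega$. ∎

**Theorem 1.** *Solvability of matching problems reduces to VASS reachability in primitive recursive time. In particular, it is decidable and belongs to Ackermann.*

*Proof.* By Lemmas 1 and 2, we may assume that the problem has no demands, and that it has a thin solution if it is solvable. Let $\Delta$ be the union of $\Delta_{\mathcal E}$ and its mirror image, which is obtained by reversing words and exchanging opening with closing. We claim that the problem is solvable iff $\mathbf 0\Rightarrow^s_\Delta\mathbf 0$ for some type $s$ satisfying $\theta$. By Lemma 3 and its mirror image, this condition is a VASS reachability question, and it is sufficient.

For necessity, take a thin solution. Its events can be partitioned into a well-ordered set $W$ and a reverse well-ordered set $W'$. There are only finitely many maximal runs of $W$-events and $W'$-events. Otherwise, infinitely many runs from one of the two sets would form a monotone sequence, with events of the other set between them. Both $W$ and $W'$ would then contain infinite monotone sequences in the same direction, which is impossible.

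The solution thus splits into finitely many factors, each with events from only one of the two sets. Apply Lemma 4 or its mirror image to each factor, and chain the simulations. ∎

## 4. Filter Axiomatisation in the Presence of Order

The axiomatisations of [16] record how many terms satisfy each combination of filters. With order, we must also record how these terms are arranged.

Fix finitely many filters. The *colour* of a term consists of its sort and the filters it satisfies. Colours turn $(\mathbb D,\prec)$ into a word $W_{\mathbb D}$. Call two words *equivalent* if each embeds in the other, preserving order and letters. A graph may leave terms unused, so we need $W_{\mathbb D}$ only up to equivalence. The next proof adapts the classical analysis of regular languages under the dictionary order [9, 22].

**Theorem 2.** *From finitely many filters, one can compute in primitive recursive time an MSO sentence $\delta$ that has exactly one countable model up to isomorphism, and this model is equivalent to $W_{\mathbb D}$.*

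*Proof.* For a non-empty set $C$ of colours, let $\eta(C)$ be the word on $\mathbb Q$ in which every colour of $C$ is dense. By the back-and-forth method, it is unique, and every word over $C$ embeds in it.

Consider expressions built from the empty word, letters and the words $\eta(C)$, using concatenation, $\omega$-power and reverse $\omega$-power. Each expression denotes a word that is MSO-definable among countable words. For $u^\omega$ with $u$ non-empty, guess a set whose membership alternates between blocks. Then state that each block is a copy of $u$ with finitely many blocks before it, and that there is a first block but no last one. The other cases are immediate or symmetric. The three operations preserve equivalence, and it suffices to find an expression equivalent to $W_{\mathbb D}$.

Take a deterministic automaton that accepts $\mathbb D$ and whose last state gives the colour. For a state $q$, let $W_q$ be the coloured dictionary order of the strings $v$ accepted from $q$. A *loop* is a non-empty string leading from $q$ to $q$. We treat $W_q$ by induction on the number of states reachable from $q$.

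- *There is no loop.* Then $W_q$ is a concatenation of at most one letter and of words $W_{q'}$, with $q$ unreachable from $q'$.
- *There are loops $u,v$, neither a prefix of the other.* The strings in $\{uu,vv\}^*uv$ are pairwise prefix-incomparable, and densely ordered without endpoints. If $W_q$ is non-empty, let $C$ be its set of colours. Split these strings into $|C|$ dense sets. To the strings of the set for colour $c$, append a fixed string accepted from $q$ with that colour. This embeds $\eta(C)$ in $W_q$, so the two are equivalent.
- *There is a loop $u$, and all loops are prefix-comparable.* Among the accepted strings that do not have $u$ as a prefix, let $P$ consist of those before $u$, and $Q$ of those after it. Then $W_q$ is $PPP\cdots$ followed by $\cdots QQQ$. A string that branches off from $u$ cannot return to $q$. So $P$ and $Q$ are finite concatenations of letters and words covered by the induction hypothesis.

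Finally, each sort is a concatenation of words $W_{q(n)}$ over $n\in\mathbb Z$, where $q(n)$ is the state reached after reading the sort and $n$. By pumping, there is a computable $b$ such that every state $q(n)$ with $n>b$ occurs for infinitely many positive $n$. If these states are $q_1,\dots,q_k$, the part above $b$ is equivalent to $(W_{q_1}\cdots W_{q_k})^\omega$. Negative $n$ are treated symmetrically, and finitely many values of $n$ remain. ∎

## 5. From SCL on Standard Graphs to Matching Problems

Fix a global sentence $\Phi$, and colour the terms by its filters. Let $N\ge2$ bound the numbers in its counting quantifiers.

Intuitively, each node sends a token along the order $\prec$. The token meets the smaller neighbours of the node in turn, and stops at the node itself. A node can then check the order of its smaller neighbours, but can only count its larger ones. On standard graphs, this is enough.

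### 5.1. Profiles and Plans

A *node label* consists of a colour, a set of unary subformulae of $\Phi$, and a set of relation names indicating self-loops. An *edge label* is a non-empty set $\rho$ of relation names of $\Phi$ and their inverses.

A *labelled graph* is a set of terms with node labels of the correct colours. Some ordered pairs $(x,u)$ of distinct nodes have an edge label $\rho$, in which case $(u,x)$ has the inverse label $\rho^-$. A labelled graph describes a structure, whose shape relations are read off the node labels. It is *correct* if this structure is standard and each node satisfies exactly the subformulae in its label.

The *kind* of a neighbour $u$ of $x$ is the pair $(\rho,t)$, where $\rho$ labels $(x,u)$ and $t$ labels $u$. The *left word* of $x$ lists the kinds of its neighbours $u\prec x$ in increasing order. The *summary* of a word over kinds records:

- the number of occurrences of each kind, truncated at $N$;
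- the pairs $(\kappa,\kappa')$ such that some occurrence of $\kappa$ strictly precedes one of $\kappa'$.

The *profile* of $x$ consists of its label, the summary of its left word, and its *right counts*. The latter give the number of neighbours $u\succ x$ of each kind, truncated at $N$.

**Lemma 5.** *One can compute in elementary time a set of* coherent *profiles, such that a labelled graph is correct iff all its profiles are coherent.*

*Proof.* A profile shows whether its node is a literal with an outgoing edge, and we reject such profiles. Now assume that the structure is standard, and that the labels are right about the proper subformulae of $\psi$. We show that the profile of $x$ determines the truth of $\psi(x)$.

The truth of $\pi(x,u)$ depends only on the edge label if $u\ne x$, and only on the node label if $u=x$. This gives the claim for every construct except O.

Consider $\pi\bowtie R$. It holds if $x$ lacks a $\pi$-successor or an $R$-successor, so in particular if $x$ is a literal. Otherwise $x$ is a resource, and the formula fails unless all these successors are literals of one ordered sort. In that case they all occur in the left word of $x$, since literals precede resources. The formula then fails iff a $\pi$-kind and an $R$-kind occur in the wrong order, or $\bowtie$ is strict and some occurring kind satisfies both $\pi$ and $R$. The summary determines both conditions.

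Declare a profile coherent if it is not rejected and its label lists exactly the subformulae evaluated to true in this way. The lemma follows by induction on subformulae. ∎

A left word may be infinite, so we need a finite description of it. The one we use is in the spirit of Simon's subword congruence [21].

Let $k$ be the number of kinds, and let $m=(N+2)k+2k^2$. A *plan* is a sequence $K_0a_1K_1\cdots a_mK_m$, where each $K_i$ is a set of kinds and each $a_i$ is a kind or the empty word. A word *follows* the plan if it has the form $w_0a_1w_1\cdots a_mw_m$, with each $w_i$ a word over $K_i$.

A plan is *rigid* if all words following it have the same summary. This is easy to test. Each such summary lies between that of $a_1\cdots a_m$ and that of the word in which each $w_i$ is a listing of $K_i$ repeated $N$ times.

**Lemma 6.** *Every word over kinds follows a rigid plan.*

*Proof.* In the given word $w$, mark $N$ occurrences of each kind, or all of them if there are fewer. Also mark two positions witnessing each pair in the summary. Split $w$ at the marked positions, and at both ends of the convex hull of the occurrences of each kind.

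The marked positions give the non-empty $a_i$, and the other splitting points give empty ones. There are at most $m$ of these in total, and we pad if necessary. Let $K_i$ be the set of kinds occurring in the $i$-th remaining segment.

Let $w'$ follow this plan. It contains the marked subword, so it has every pair of $w$. A kind in some $K_i$ already has $N$ marked occurrences, so the truncated counts of $w$ and $w'$ agree.

Suppose that $\kappa$ precedes $\kappa'$ in $w'$. If the two occurrences come from different items of the plan, the same pair occurs in $w$. Otherwise both kinds lie in one $K_i$. If $\kappa=\kappa'$, two marked occurrences give the pair. If not, the $i$-th segment of $w$ contains $\kappa$ and lies inside the hull of $\kappa'$, so $\kappa'$ occurs later. ∎

### 5.2. The Encoding

A *record* $r$ consists of a node label, a rigid plan and right counts that together give a coherent profile. We use one counter $(r,i)$ for each record $r$ and each $0\le i\le m$. The letters are as follows, where $a_i$ and $K_i$ refer to the plan of $r$.

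- $\mathsf{idle}(c)$ stands for an unused term of colour $c$.
- $\mathsf{node}(r)$ stands for a node with record $r$. It closes $(r,m)$.
- $\mathsf{move}(r,i)$ opens $(r,i)$, and closes $(r,i-1)$ if $i\ge1$. If $i\ge1$ and $a_i$ is a kind, it is a *visit*, which has *rank* $2i$ and *announces* $a_i$ once. Otherwise it is *silent*.
- $\mathsf{probe}(r,i,\mu)$, with $\mu\colon K_i\to\{0,\dots,N\}$, has rank $2i+1$ and announces each $\kappa$ exactly $\mu(\kappa)$ times. Its only demand is $\sum_\kappa\mu(\kappa)$, on the counter $(r,i)$.

The *cell* of a node position is the largest factor that starts there and otherwise contains only visits and probes. The MSO sentence $\theta$ states the following.

1. The colours of the node and idle positions form a model of the sentence $\delta$ of Theorem 2.
2. Every visit and probe lies in a cell. Within a cell, ranks never increase, and no two probes have the same $(r,i)$.
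3. In the cell of a node with label $t'$, every announced kind has second component $t'$. For each kind $(\rho,t)$, count the announcements of $(\rho^-,t')$ in this cell by letters whose record has label $t$. Truncated at $N$, this number is the node's right count for $(\rho,t)$.
4. The sentence $\Phi$ is true when each $\forall x.\,\psi(x)$ is read as saying that the labels of all node positions contain $\psi$.

**Theorem 3.** *The sentence $\Phi$ has a standard model iff this matching problem is solvable. It has a finite standard model iff there is a solution with finitely many node positions.*

*Proof.* ($\Rightarrow$) View the model as a correct labelled graph. By Lemmas 5 and 6, each node $x$ has a record $r_x$ and a factorisation $w_0a_1\cdots a_mw_m$ of its left word according to the plan of $r_x$. Embed $W_{\mathbb D}$ in the model of $\delta$. Write $\mathsf{node}(r_x)$ at the image of each node $x$, and idle letters elsewhere.

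Immediately after each node $u$, insert the following letters in order of non-increasing rank:

- a visit $\mathsf{move}(r_x,i)$ for each $x$ whose $a_i$ is the occurrence of $u$;
- one letter $\mathsf{probe}(r,i,\mu)$ for each $(r,i)$, where $\mu(\kappa)$ counts, up to $N$, the nodes with record $r$ in whose factor $w_i$ the node $u$ occurs with kind $\kappa$.

Next, insert each silent $\mathsf{move}(r_x,i)$ at the leftmost cut that follows the cells of all neighbours in $w_0a_1\cdots w_{i-1}$. For $i=0$, this is the start of the word. Silent moves at the same cut are sorted by increasing $i$.

The moves of $x$ now occur in increasing order of $i$, and before $x$. Match each of them to the next one, and the last to $x$. If $u$ occurs in $w_i$, the pair of $x$ for the counter $(r_x,i)$ covers the whole cell of $u$, so all demands are met. Conditions 1–4 hold by construction.

($\Leftarrow$) By Condition 1 and Theorem 2, we can identify the node positions with terms, preserving order and colours. The matchings partition the move and node positions into *threads*

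$$\mathsf{move}(r,0)<\mathsf{move}(r,1)<\dots<\mathsf{move}(r,m)<\mathsf{node}(r).$$

For each $\mathsf{probe}(r,i,\mu)$, choose as many distinct covering pairs of the counter $(r,i)$ as it demands, and assign one announcement to each. These pairs belong to distinct threads. A thread *meets* a cell at each of its visits there, and at each probe there that chose it.

A thread meets a cell at most once. Indeed, along a thread the ranks of its meetings never decrease, and they are equal only for probes with the same $(r,i)$. Two meetings in one cell would therefore violate Condition 2.

Whenever the thread of $x$ meets the cell of $u$ with announcement $(\rho,t')$, give $(x,u)$ the label $\rho$. Here $u\prec x$, because the thread ends at the first position of the cell of $x$. Hence no pair of nodes is labelled twice.

By Condition 3, the announced kinds are the true ones, and the right counts are those of the records. The left word of each node follows its plan, which is rigid. So all profiles are coherent, and the labelled graph is correct by Lemma 5. By Condition 4, it satisfies $\Phi$.

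Both constructions preserve the number of nodes. ∎

## 6. SCL Satisfiability with Order

In this section, terms and filters are as in Section 2.1, and satisfiability is under brave-total semantics. In the lower bounds, a requirement that certain nodes satisfy a formula stands for a non-recursive shape with those nodes as targets.

### 6.1. Decidability Results

**Theorem 4.** *Over standard graphs, in every fragment between O′C and ZADEOC, satisfiability and containment of non-recursive documents are Ackermann-complete, and so is satisfiability of recursive documents. This holds both for finite and for arbitrary graphs.*

*Proof.* The upper bounds follow from Proposition 1 and Theorems 3 and 1. All the constructions are primitive recursive, and finiteness of the set of node positions is expressible in MSO.

For hardness, we adapt the encodings of [2, 3]. By Fact 2 and the usual normalisation, it is Ackermann-hard to decide whether a VASS with updates in $\{-1,0,1\}^d$ has a run from $(q_0,\mathbf 0)$ to $(q_f,\mathbf 0)$.

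View the states and counters as the places of a Petri net. A transition from $q$ to $q'$ becomes an action that consumes from $q$ and the decremented counters, and produces in $q'$ and the incremented ones. Add an action $\mathit{start}$ that only produces in $q_0$, and an action $\mathit{stop}$ that only consumes from $q_f$.

A token in place $p$ will be a resource, with relations $L_p$ and $U_p$ pointing to the times of its production and consumption. For an action $a$, let $\mathit{fire}_a$ be the formula stating, for all $p$, that $\exists L_p^-$ holds iff $a$ produces in $p$, and that $\exists U_p^-$ holds iff $a$ consumes from $p$.

Let $o$ be an IRI, and let $\mathit{All}$ and $\mathit{Max}$ be two more relations. The document requires the following, for every place $p$.

- The subjects of $L_p$ and of $U_p$ satisfy
$$\exists L_p\wedge\exists U_p\wedge{\le}1\,L_p\wedge{\le}1\,U_p\wedge(L_p<U_p).$$
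- The objects of $L_p$ and of $U_p$ satisfy
$$\mathsf{Nat}\wedge\exists\mathit{All}^-.\{o\}\wedge{\le}1\,L_p^-\wedge{\le}1\,U_p^-\wedge(\mathit{fire}_{\mathit{start}}\to\{0\})\wedge\bigvee_a\mathit{fire}_a .$$
- The literal $0$ satisfies $\mathit{fire}_{\mathit{start}}$.
- The node $o$ satisfies $\exists\mathit{Max}.\mathsf{Nat}\wedge(\mathit{All}<\mathit{Max})$.

In any valid graph, the objects of the relations $L_p$ and $U_p$ form a bounded, hence finite, set of natural numbers. Choose for each of them an action $a$ such that $\mathit{fire}_a$ holds there. For each place, the subjects define a bijection from productions to strictly later consumptions. So the actions, fired in increasing order, lead from the empty marking to the empty marking.

The action $\mathit{start}$ is fired first and never again. There is then exactly one token on the states until $\mathit{stop}$ is fired, which must be the last action. The actions in between form the required run.

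Conversely, a run gives a finite standard valid graph. Number its actions from $0$, including $\mathit{start}$ and $\mathit{stop}$, and create one resource per token. Link $o$ by $\mathit{All}$ to these numbers, and by $\mathit{Max}$ to a larger one.

Finally, a document is unsatisfiable iff it is contained in a fixed unsatisfiable document. This gives hardness for containment. ∎

Together with Theorem 3, this shows that the bound of Theorem 1 is tight. Over arbitrary graphs, sequence paths cannot be added to Theorem 4, since the undecidability proof for SAC in [16] needs no literals.

### 6.2. Undecidability Results

In a generalised graph, a node that is being compared can also compare its own neighbours. One path can then climb through two sets at once, and check that they carry the same word.

**Theorem 5.** *Over generalised graphs, in every fragment between O′ and ZADEOC, finite satisfiability is $\Sigma^0_1$-complete and unrestricted satisfiability is $\Sigma^1_1$-complete, already for non-recursive documents. Containment of non-recursive documents is $\Pi^0_1$-complete and $\Pi^1_1$-complete, respectively.*

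*Proof.* The upper bounds follow from Proposition 1, since $\mathbb D$, its order and its filters are computable. As before, hardness for containment follows from hardness for satisfiability.

Take non-empty finite words $w^0_1,\dots,w^0_n$ and $w^1_1,\dots,w^1_n$. A *correspondence* is a non-empty sequence of indices such that

$$w^0_{i_1}w^0_{i_2}\cdots=w^1_{i_1}w^1_{i_2}\cdots .$$

The existence of a finite correspondence is Post's problem, which is $\Sigma^0_1$-complete. The existence of an infinite correspondence accepted by a given Büchi automaton is $\Sigma^1_1$-complete [7, Theorem 3.3]. In the finite case, we use a one-state automaton with all transitions.

We introduce a class for each tuple $(\sigma,i,k,q)$. Here $\sigma\in\{0,1\}$ is the *side*, $i$ is an index, $1\le k\le|w^\sigma_i|$, and $q$ is a state. An instance of this class *carries* the $k$-th letter of $w_i^\sigma$, and is a *head* if $k=1$. Let $Y_1$ be the set of all instances, and $Y_2$ the set of heads.

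We require each instance to belong to only one of the classes and, in the infinite case, to satisfy $\mathsf{Nat}$. The literal $0$ must be a head on side $0$ with the initial state. For $j=1,2$, we require the following of each node in $Y_j$.

1. It satisfies $(R_j\le R_j)\wedge(R_j^-<R_j)$.
2. Its $R_j$-successors and $R_j$-predecessors are in $Y_j$ and on the opposite side.
3. It has an $R_j$-predecessor iff it is not $0$.

The next argument is a variant of [3, Lemma 3.1]. The constraint $R_j\le R_j$ allows at most one successor. If we follow predecessors from a node of $Y_j$, the value decreases every two steps. The process therefore stops, by finiteness or because of $\mathsf{Nat}$, and it can stop only at $0$.

Hence $Y_j$ is a single $R_j$-path $0=y_0,y_1,y_2,\dots$, with $y_h<y_{h+2}$ for all $h$. Its even positions list side $0$ of $Y_j$ in increasing order, and its odd positions do the same for side $1$.

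We add three requirements, all expressible in the base language.

4. Each instance on side $0$ has an $R_1$-successor carrying the same letter. Each head on side $0$ has an $R_2$-successor with the same index.
5. The $R_1$-successor of $0$ is a head. If $k<|w^\sigma_i|$, each instance of $(\sigma,i,k,q)$ reaches an instance of $(\sigma,i,k+1,q)$ in two $R_1$-steps. If $k=|w_i^\sigma|$, any node it reaches in two $R_1$-steps is a head.
6. If a head on side $0$ has index $i$ and state $q$, then any node two $R_2$-steps ahead has a state to which the automaton can move from $q$ on input $i$.

By Requirement 5, side $\sigma$ spells a concatenation of words $w^\sigma_i$, and its heads list their indices. By Requirement 4, the two sides spell the same word and list the same indices. So a finite valid graph yields a finite correspondence.

In the infinite case, we add one more requirement.

7. Each instance on side $1$ satisfies $R_1^-<R_3$, and has an $R_3$-successor that is a head on side $0$ with an accepting state.

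Every instance on side $0$ then has an accepting head above it. The correspondence is therefore infinite, and by Requirement 6 it is accepted.

Conversely, given a correspondence, place the $h$-th letter of side $\sigma$ at the integer $2h+\sigma$, counting from $h=0$. Let $R_1$ join consecutive integers, and let $R_2$ alternate between the heads of the two sides. In the infinite case, take the states from an accepting run, and let $R_3$ point to later accepting heads on side $0$. All requirements hold. ∎

The finite case uses no filters other than constants. It thus confirms the conjecture of [16] that finite satisfiability is undecidable for fragments containing O. The unrestricted case shows that leaving order out of the first-order filter axiomatisations of [16] was unavoidable.

**Corollary 1.** *No computable function maps each O′ document with filters to a first-order sentence that is satisfiable, over uninterpreted structures, iff the document is satisfiable over generalised graphs.*

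*Proof.* First-order satisfiability is in $\Pi^0_1$, so it is not $\Sigma^1_1$-hard. ∎

## 7. Conclusion

For SHACL with order and cardinality constraints, but without sequence and transitive paths, the rule that literals cannot be subjects makes the difference between an Ackermann-complete satisfiability problem and an undecidable one. Decidability survives infinite graphs, discrete and dense datatypes, and regular patterns. The reason is that, on standard graphs, a node only ever compares neighbours that lie on one side of it.

Two questions remain open. Like [16], we have identified literals that denote the same value. Keeping them apart turns the order into a preorder, which our upper bound does not cover. Also, our lower bound for standard graphs uses cardinality constraints on inverse paths. Without cardinality constraints, the decision procedure still applies, but we do not know the exact complexity.
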